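\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OSSI}{\mathrm{OSSI}}

\title{The Deterministic Communication Complexity of Social Surplus in
Sponsored Search Auctions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sponsored search auction with $n$ slots and $n$ bidders, suppose that
click-through rates and truthful bids are $m$-bit numbers and that the bidders
act as one party. We show that deciding deterministically whether the optimal
social surplus reaches a threshold held by the website takes exactly
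$\lceil\log_2\binom{2^m+n-1}{n}\rceil$ bits in the worst case, when at least one
party must learn the answer. This reproves the main theorem of Evren (2023),
whose upper bound must be rounded up to an integer, and removes the loss of
$2m\log_2 n$ bits from its lower bound. The proof is one fooling set, verified by
expanding a square.
\end{abstract}

\textbf{Keywords:} communication complexity, sponsored search auctions, fooling
sets, optimal social surplus

\section{Introduction}

A website has $n$ advertisement slots to assign to $n$ bidders. The website knows
the click-through rate of each slot, and each bidder knows what a click is worth
to her. The social surplus of an assignment is the total value of the clicks it
produces. How many bits must pass between the two sides to decide whether some
assignment meets a surplus target set by the website?

\citet{Evren23} posed this question and answered it up to an additive
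$2m\log_2 n$ bits, where $m$ is the number of bits in a rate or a bid. We give a
shorter proof, which also yields the exact answer.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]
Suppose that the bidders are truthful and can pool their information for free.
Among deterministic protocols that tell at least one side whether the target can
be met, none uses fewer bits in the worst case than sending the website the index
of the sorted list of bids.
\end{theorem}

The idea is to let the website's target be $\|a\|^2$, where $a$ is its sorted
vector of rates. The bid vector $a$ meets this target, and no other sorted bid
vector of norm at most $\|a\|$ does. Hence the instances in which the bids equal
the rates form a fooling set, with one member for every sorted list of bids.

\subsection{Related Literature}

The only earlier proof we know is that of \citet{Evren23}. It introduces an
auxiliary Permutation Problem, in which two parties test whether their lists agree
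up to order, and bounds its complexity by a fooling set. It then reduces that
problem to the auction problem: one party transmits $\|b\|^2$, and the other sets
the threshold to $\max\{\|a\|^2,\|b\|^2\}$. Two further lemmas justify the
reduction, using the rearrangement inequality and the equality case of
Cauchy--Schwarz. The transmitted norm is the source of the additive loss.

We take from that paper the upper bound protocol, the count of sorted lists, and
the ideas of pairing a list with itself and of using a sum of squares as the
threshold. Our contribution is the observation that the threshold $\|a\|^2$, which
the website can compute alone, gives a fooling set for the auction problem itself.
This removes the auxiliary problem, the reduction and its two lemmas, and both
classical inequalities.

The auction model is the one studied by \citet{EOS07}, and the communication model
is due to \citet{Yao79}. The fooling set method is standard; see \citet{KN97}. Our
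set follows the pattern of the textbook one for comparing two integers, with
vectors ordered by their norm. For communication lower bounds in other markets,
see \citet{NS06} on combinatorial auctions and \citet{GNOR19} on stable matchings.

Section \ref{sec:model} gives the definitions, Section \ref{sec:main} proves the
theorem, and Section \ref{sec:discussion} explains why no reduction is needed.

\section{The Model and Preliminaries}\label{sec:model}

\subsection{Communication Complexity}

Let $f:X\times Y\to\{0,1\}$, where Alice holds $x\in X$ and Bob holds $y\in Y$. In
a deterministic \textbf{protocol}, the bits sent so far determine whether to stop
and who speaks next, and the next bit is a function of those bits and the
speaker's input. The full sequence of bits is the \textbf{transcript}.

As in \citet{Evren23}, a protocol computes $f$ if, on every input, at least one
party can deduce $f(x,y)$ from the transcript and that party's own input. We write
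$C(f)$ for the least worst-case number of bits sent by such a protocol.

\begin{definition}
A set $F\subseteq f^{-1}(1)$ is a \emph{fooling set} if any two distinct members
$(x,y)$ and $(x',y')$ satisfy $f(x,y')=0$ or $f(x',y)=0$.
\end{definition}

We include the proof of the standard fooling set bound, to confirm that it loses
nothing when only one party has to learn the answer.

\begin{lemma}\label{lem:fooling}
If $F$ is a nonempty fooling set for $f$, then $C(f)\geq\lceil\log_2|F|\rceil$.
\end{lemma}

\begin{proof}
Suppose that distinct $(x,y),(x',y')\in F$ have the same transcript, and say
$f(x,y')=0$. By induction on the bits sent, $(x,y')$ has this transcript too. On
that input Alice cannot rule out $(x,y)$ and Bob cannot rule out $(x',y')$, so
neither can deduce that the answer is $0$. Thus a correct protocol has at least
$|F|$ transcripts. Transcripts are the leaves of a binary tree, so one of them has
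length at least $\lceil\log_2|F|\rceil$.
\end{proof}

\subsection{Sponsored Search Auctions and the Discrete Model}

Fix positive integers $m$ and $n$, and let
\[
G=\{a\in\mathbb{Z}^n : 2^m>a_1\geq a_2\geq\cdots\geq a_n\geq 0\}.
\]
The members of $G$ correspond to multisets of size $n$ drawn from $2^m$ values, so
$|G|=\binom{2^m+n-1}{n}$. We write $\|a\|^2=\sum_i a_i^2$.

Click-through rates are multiples of the tick size $2^{-m}$ in $[0,1)$. Scaled by
$2^m$ and sorted, they form a vector $a\in G$. The bids equal the bidders' values
per click, and once sorted they form a vector $b\in G$. Each side can sort its own
list without communication. In these units the optimal social surplus is
\[
S(a,b)=\max_{\sigma}\sum_{i=1}^n a_{\sigma(i)}b_i,
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$.

In Evren's \textbf{Optimal Social Surplus Inequality Problem (OSSI)}, the website
holds $a\in G$ and an integer $c$ with $0\leq c<n2^{2m}$. The bidders, acting as
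one party, hold $b\in G$. The function to be computed is
\[
f\bigl((a,c),b\bigr)=
\begin{cases}
1 & \text{if } S(a,b)\geq c,\\
0 & \text{otherwise.}
\end{cases}
\]

\section{Main Result and Its Proof}\label{sec:main}

\begin{theorem}[Formal Version]\label{thm:main}
For all positive integers $m$ and $n$, the deterministic communication complexity
of OSSI is
\[
C(\OSSI)=\left\lceil\log_2\binom{2^m+n-1}{n}\right\rceil .
\]
\end{theorem}

Theorem 3.1 of \citet{Evren23} places $C(\OSSI)$ between $\log_2|G|-2m\log_2 n$
and $\log_2|G|$. Theorem \ref{thm:main} implies that lower bound for every $m$ and
$n$. The upper bound is written there without a ceiling, but it comes from the
same protocol as ours. Theorem \ref{thm:main} shows that the ceiling is necessary
whenever $|G|$ is not a power of two.

A sorted list has at most $n!\leq n^n$ orderings, so $|G|\geq 2^{mn}/n^n$. The
theorem therefore gives $C(\OSSI)\geq n(m-\log_2 n)$, which is $\Omega(mn)$ when
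$2^m\geq n^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, the bidders send the index of $b$ in $G$, using
$\lceil\log_2|G|\rceil$ bits, and the website evaluates $f$.

For the lower bound, by Lemma \ref{lem:fooling} it suffices to show that
\[
F=\bigl\{\bigl((a,\|a\|^2),\,a\bigr) : a\in G\bigr\}
\]
is a fooling set. Its $|G|$ members are valid inputs because
$0\leq\|a\|^2<n2^{2m}$. For $a,b\in G$, expanding the square gives
\begin{equation}\label{eq:square}
\|a\|^2+\|b\|^2-2S(a,b)=\min_{\sigma}\sum_{i=1}^n\bigl(a_{\sigma(i)}-b_i\bigr)^2 .
\end{equation}
If $a=b$, the right side is zero. Hence $S(a,a)=\|a\|^2$, and $f=1$ on $F$.

If $a\neq b$, the right side is positive, since distinct sorted lists are not
permutations of each other. Name the two lists so that $\|a\|\geq\|b\|$. Then
\[
S(a,b)<\frac{\|a\|^2+\|b\|^2}{2}\leq\|a\|^2 ,
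\]
so $f\bigl((a,\|a\|^2),b\bigr)=0$, as required.
\end{proof}

\section{Discussion}\label{sec:discussion}

Two distinct lists $a,b\in G$ give two crossed instances: rates $a$ with bids $b$,
and rates $b$ with bids $a$. Evren's reduction tests equality of sorted lists, so
it has to reject both. This is why its threshold depends on both norms, and why
one norm has to be transmitted. A fooling set needs only one of the two instances
to be rejected. With the threshold $\|a\|^2$, rejection is automatic when the
website holds a list of the larger norm. Using this weaker requirement both
shortens the proof and closes the gap between the bounds.

The same count applies if there is no threshold and the website must learn the
number $S(a,b)$. Sending the index of $b$ still suffices, and a website that knows
$S(a,b)$ can solve OSSI with no further communication. That task therefore also
has deterministic complexity exactly $\lceil\log_2|G|\rceil$.

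We have not addressed randomized protocols or the computation of
Vickrey--Clarke--Groves revenue, two of the further directions proposed by
\citet{Evren23}.

\begin{thebibliography}{9}

\bibitem[Edelman et~al.(2007)]{EOS07}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
Internet advertising and the generalized second-price auction: Selling billions of
dollars worth of keywords.
\emph{American Economic Review} 97(1):242--259, 2007.

\bibitem[Evren(2023)]{Evren23}
S.~Evren.
Social surplus maximization in sponsored search auctions requires communication.
arXiv:2305.07729, 2023.

\bibitem[Gonczarowski et~al.(2019)]{GNOR19}
Y.~A. Gonczarowski, N.~Nisan, R.~Ostrovsky, and W.~Rosenbaum.
A stable marriage requires communication.
\emph{Games and Economic Behavior} 118:626--647, 2019.

\bibitem[Kushilevitz and Nisan(1997)]{KN97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

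\bibitem[Nisan and Segal(2006)]{NS06}
N.~Nisan and I.~Segal.
The communication requirements of efficient allocations and supporting prices.
\emph{Journal of Economic Theory} 129:192--224, 2006.

\bibitem[Yao(1979)]{Yao79}
A.~C.-C. Yao.
Some complexity questions related to distributive computing.
In \emph{Proceedings of the 11th Annual ACM Symposium on Theory of Computing},
pages 209--213, 1979.

\end{thebibliography}

\end{document}
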